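# Sharp Temperature Thresholds for Independent Natural Policy Gradient in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much entropy regularization independent natural policy gradient (NPG) needs in order to converge in arbitrary $n$-agent games with rewards in $[0,1]$. It is shown that every static game has a unique, globally attracting quantal response equilibrium (QRE) if and only if the temperature is at least an explicit number $\tau_n\sim\sqrt{n/(2\pi)}$. Earlier guarantees required a temperature at least linear in $n$. For general-sum Markov games, where convergence was left open, the threshold is $\Theta(\sqrt n/(1-\gamma))$, whatever the numbers of states and actions. If convergence to any one QRE suffices, the static threshold for small step sizes is $(1+o(1))\sqrt{n/(4\pi)}$. Explicit games establish the lower bounds.

## 1 Introduction

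In multi-agent reinforcement learning (MARL), each agent adapts to an environment that the other agents keep changing. Independent policy gradient methods converge when the game has special structure, such as a potential function [1, 6]. Without structure they can cycle, and computing stationary equilibria of Markov games is PPAD-hard [13].

A standard remedy is to give each agent an entropy bonus with weight $\tau$, called the temperature. The resulting solution concept is the logit quantal response equilibrium (QRE) [3], defined in Section 2. A high temperature stabilizes learning, but it also makes agents less responsive to their rewards. One therefore wants the least temperature that stabilizes every game.

To our knowledge, even the order of this temperature was unknown. For static games, Sun, Liu, Kumar and Shahrampour [2] proved that independent NPG converges when $\tau>2\sum_i|\mathcal A_i|$, and they left the Markov case open. Conditions for related dynamics [4, 5] add up the influences of the opponents one at a time, so they grow linearly in $n$ (see Table 1).

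**Table 1.** Temperatures that guarantee convergence in all $n$-agent games.

| Result | Setting and guarantee | Sufficient $\tau$ | Necessary $\tau$ |
|---|---|---|---|
| NPG [2] | static, convergence to a QRE | $>2\sum_i\lvert\mathcal A_i\rvert$ | – |
| Related dynamics [4, 5] | static, unique attracting QRE | order $n$ | – |
| Theorem 3.3 | static, unique attracting QRE | $\ge\tau_n$ | $\ge\tau_n$ |
| Theorem 3.6 | Markov, unique QRE, reached from the uniform policy | $\ge\frac{100\sqrt n}{1-\gamma}$ | $\ge\frac{\tau_n}{1-\gamma}$ |
| Theorem 3.9 | static, small steps, convergence to some QRE | $\ge(1+o(1))\sqrt{\frac n{4\pi}}$ | $\ge(1-o(1))\sqrt{\frac n{4\pi}}$ |

**Contributions.** We start from an idea in the analysis of Markov potential games by Sun, Liu, Zhou, Kumar and Shahrampour [1]. They measure the simultaneous movement of all agents by the symmetrized KL divergence of the *joint* policy. This divergence is additive over agents, which permits a step size of order $1/\sqrt n$. We use the same principle to locate the stability threshold of games that have no potential.

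Section 3.1 finds the exact threshold for static games and every $n$. Section 3.2 adds the divergence over time as well as over agents, and obtains the optimal order for Markov games. Section 3.3 identifies a second threshold, lower by a factor $\sqrt2$, at which convergence itself can fail. It also shows that every payoff-query algorithm needs $2^{\Omega(n/\tau^2)}$ queries. Section 4 constructs the extremal games. The remaining proofs are in the appendix.

### 1.1 Related Literature

**Quantal Response Equilibria.** Uniqueness at a sufficiently high temperature goes back to [3]. Game-dependent criteria appear in [10, 11], and a sup-norm contraction argument appears in [4]. Non-rigorous calculations for random games indicate that stable learning becomes harder as agents are added [12].

**Policy Gradient in Games.** Entropy-regularized methods have been analyzed for MDPs [7], zero-sum games [8] and potential games [6]. Contraction under strong regularization is also known for mean-field games [14] and risk-averse equilibria [15]. The divergence argument of [1] builds on [6]. A Hellinger version was recently used to bound regret [9].

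**Analytical Tools.** Our norm for Markov games is a discrete analogue of the BMO norm in Tevzadze's treatment of quadratic backward equations [16]. The use of area contraction to prove convergence of a flow is due to Smith [17] and Li and Muldowney [18]. We prove a quantitative discrete-time version.

## 2 Problem Formulation

A Markov game has $n\ge2$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel, rewards $r_i(s,\boldsymbol a)\in[0,1]$ and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. Policies are stationary products $\pi(\boldsymbol a|s)=\prod_i\pi_i(a_i|s)$, and $u$ is the uniform policy. In numerical constants, $\pi$ has its usual meaning.

Let $\kappa_i(s)=\mathrm{KL}(\pi_i(\cdot|s)\,\|\,u_i)$, which is the negative entropy up to a constant. For $\tau>0$, define

$$V_i^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big(r_i(s^t,\boldsymbol a^t)-\tau\kappa_i(s^t)\big),\qquad Q_i^\pi(s,\boldsymbol a)=r_i(s,\boldsymbol a)+\gamma\,\mathbb E[V_i^\pi(s')\mid s,\boldsymbol a].$$

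The marginalized Q-function is $\bar Q_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}}Q_i^\pi(s,\boldsymbol a)$. A *static* game has one state and $\gamma=0$, and there we write $\bar r_i$ for $\bar Q_i$.

We use the softmax parameterization $\pi_i(\cdot|s)\propto\exp\theta_i(s,\cdot)$, with each $\theta_i(s,\cdot)$ centered to have sum zero. Let $F(\theta)$ be the collection of tables $\bar Q_i^\pi$, centered in the same way. For a vector $v$, let $\operatorname{osc}v=\max v-\min v$.

### 2.1 Optimality Conditions

**Definition 2.1.** A policy is a QRE if the following quantity vanishes:

$$\text{QRE-gap}(\pi)=\max_{i,s,\pi_i'}\big[V_i^{\pi_i',\pi_{-i}}(s)-V_i^\pi(s)\big].$$

By the soft Bellman equation [7], QREs are exactly the solutions of $\theta=F(\theta)/\tau$. Let $\hat\pi$ be the policy with logits $F(\theta)/\tau$. The soft Bellman residual of $V_i^\pi$ at $s$ equals $\tau\,\mathrm{KL}(\pi_i(\cdot|s)\|\hat\pi_i(\cdot|s))$. Since the Bellman operator is a $\gamma$-contraction,

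$$\text{QRE-gap}(\pi)\le H\tau\max_{i,s}\mathrm{KL}\big(\pi_i(\cdot|s)\,\|\,\hat\pi_i(\cdot|s)\big).\tag{1}$$

We also use Taylor's formula for the log-partition function. If $p_\lambda\propto p_0e^{\lambda v}$, then

$$\mathrm{KL}(p_0\|p_1)=\int_0^1(1-\lambda)\operatorname{Var}_{p_\lambda}(v)\,d\lambda,\qquad \mathrm{KL}(p_1\|p_0)=\int_0^1\lambda\operatorname{Var}_{p_\lambda}(v)\,d\lambda.\tag{2}$$

## 3 Main Results

### 3.1 Warm-Up: Static Games

**Algorithm Update.** With step size $\eta$ and $h=\eta\tau/(1-\gamma)\in(0,1]$, regularized independent NPG is $\pi_i^{k+1}\propto(\pi_i^k)^{1-h}\exp(h\bar Q_i^{\pi^k}/\tau)$ [2, 7]. In logits,

$$\theta^{k+1}=G(\theta^k):=\theta^k+hf(\theta^k),\qquad f(\theta):=F(\theta)/\tau-\theta.\tag{3}$$

In static games, the flow $\dot\theta=f(\theta)$ is known as smooth Q-learning.

The argument of [1] already reveals the right scale. Let $\pi,\pi'$ be two QREs, and let $J=\sum_iJ_i$ be their symmetrized KL divergence. Applying Pinsker's inequality to the joint policies and to each factor gives

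$$\tau J=\sum_i\langle\pi_i-\pi_i',\bar r_i-\bar r_i'\rangle\le2\,\mathrm{TV}(\pi,\pi')\sum_i\mathrm{TV}(\pi_i,\pi_i')\le\frac{\sqrt n}{2}J.$$

Thus the QRE is unique when $\tau>\sqrt n/2$. In infinitesimal form, this argument uses the fact that the score of a product policy is a sum of independent centered variables. An exact bound on such sums gives the exact threshold. With $\ell=\lfloor n/2\rfloor$, define

$$\tau_n=2\ell\binom{n-1}{\ell}\Big(\frac\ell n\Big)^{\ell}\Big(1-\frac\ell n\Big)^{n-\ell}.$$

For example, $\tau_2=1/2$, $\tau_3=16/27$ and $\tau_4=3/4$. Stirling's formula gives $\tau_n\sim\sqrt{n/(2\pi)}$.

**Lemma 3.1.** *If $X_1,\dots,X_{n-1}$ are independent and centered, and each lies in an interval of length one, then $\mathbb E|\sum_jX_j|\le\tau_n$.*

This bounds the response of one agent to all the others. Let $\|\theta\|=\max_i\operatorname{osc}\theta_i$.

**Lemma 3.2.** *In every static game, $\|F(\theta)-F(\theta')\|<\tau_n\|\theta-\theta'\|$ whenever $\theta\ne\theta'$.*

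**Theorem 3.3.** *If $\tau\ge\tau_n$, every static $n$-agent game has a unique QRE. Smooth Q-learning, and NPG with any $\eta\in(0,1/\tau]$, converge to it from every $\theta^0$. Moreover,*

$$\text{QRE-gap}(\pi^k)\le\frac\tau8\big(1-\eta(\tau-\tau_n)\big)^{2k}\|f(\theta^0)\|^2.$$

*If $\tau<\tau_n$, some static $n$-agent game has at least three QREs.*

*Proof.* Let $\tau\ge\tau_n$. The map $F/\tau$ preserves the ball $\|\theta\|\le1/\tau$, so it has a fixed point $\theta^*$ by Brouwer's theorem. By Lemma 3.2, $G$ strictly decreases distances between distinct points. Hence $\theta^*$ is unique, and $\|\theta^k-\theta^*\|$ decreases to a limit. Any accumulation point $z$ satisfies $\|G(z)-\theta^*\|=\|z-\theta^*\|$, which forces $z=\theta^*$.

The Lipschitz constant of $G$ is at most $q=1-\eta(\tau-\tau_n)$. Since $hf(\theta^k)=\theta^{k+1}-\theta^k$, we get $\|f(\theta^k)\|\le q^k\|f(\theta^0)\|$. The gap bound follows from (1), (2) and $\operatorname{Var}v\le(\operatorname{osc}v)^2/4$.

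For the flow, the distance between two distinct solutions satisfies $d(t)<e^{-t}d(0)+\int_0^te^{s-t}d(s)\,ds$ for $t>0$. Grönwall's inequality gives $d(s)\le d(0)$, and substituting back gives $d(t)<d(0)$. The accumulation-point argument now applies to the time-one map.

The last claim is proved in Section 4.1. ∎

**The Effect of $\tau$.** For 100 agents with two actions each, [2] requires $\tau>400$, whereas $\tau_{100}<3.98$. Even at the threshold, each equilibrium policy is within a factor $e^{1/\tau_n}$ of uniform, so the QRE need not be close to a Nash equilibrium. Theorem 3.3 shows that this is the unavoidable price of global stability in all games.

### 3.2 General Markov Games

In a Markov game, a change of policy affects about $H$ stages, and each stage has continuation values of size $H$. Bounding the stages separately therefore costs $H^2$. We instead measure policy changes along whole trajectories. For $c:\mathcal S\to[0,\infty)$, let

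$$[c]_\pi=\max_s\mathbb E_s^\pi\sum_{t\ge0}\gamma^tc(s^t).$$

Additivity of the KL divergence lets us compare these quantities across policies.

**Lemma 3.4.** *Let $\pi,\mu$ have full support, and let $J(s)$ be the sum over agents of the symmetrized KL divergences between $\pi_i(\cdot|s)$ and $\mu_i(\cdot|s)$. If $[J]_\mu\le1/10$, then $\frac12[c]_\mu\le[c]_\pi\le2[c]_\mu$ for every $c\ge0$.*

Regard $\operatorname{Var}_{u_i}\theta_i$ as a function of the state. Define a norm and a compact convex set by

$$N(\theta)=\max_i\,[\operatorname{Var}_{u_i}\theta_i]_u^{1/2},\qquad\mathcal B=\Big\{\theta:\ \max_{i,s}\operatorname{osc}\theta_i(s,\cdot)\le\frac{2H}\tau,\ \ N(\theta)\le\frac{4H}\tau\Big\}.$$

**Lemma 3.5.** *Let $\tau\ge100\sqrt nH$. Then $F/\tau$ maps $\mathcal B$ into itself, every QRE lies in $\mathcal B$, and*

$$N(F(\theta)-F(\theta'))\le50\sqrt nH\,N(\theta-\theta')\qquad\text{for }\theta,\theta'\in\mathcal B.$$

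**Theorem 3.6.** *If $\tau\ge100\sqrt n/(1-\gamma)$, every $n$-agent Markov game has a unique QRE. For any $h\in(0,1]$, NPG started from the uniform policy converges to it, and*

$$\text{QRE-gap}(\pi^k)\le\frac{16}{\tau(1-\gamma)^3}\Big(1-\frac h2\Big)^{2k}.$$

*If $\tau<\tau_n/(1-\gamma)$, some $n$-agent Markov game has at least three QREs.*

**Discussion and Comparison.** Theorem 3.6 supplies the Markov extension asked for in [2]. The required temperature is optimal up to an absolute constant, jointly in $n$ and $\gamma$. Neither the temperature nor the rate involves $|\mathcal S|$, $|\mathcal A_i|$ or a distribution mismatch coefficient.

### 3.3 The Consideration of Lower Temperatures

We return to static games. Below $\tau_n$ there may be several QREs, but learning could still converge to one of them. Creating several equilibria takes one expanding direction. Sustaining an oscillation takes two, and the agents must then divide their influence between them.

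To make this precise, we use the inner product $\langle v,w\rangle=\sum_i\mathbb E_{u_i}[v_iw_i]$ on centered logits, with norm $|\cdot|$. Let $\mathcal B_0=\{\theta:\|\theta\|\le2/\tau\}$.

**Lemma 3.7.** *There is an absolute constant $C_0>0$ such that, if $\tau\ge\sqrt{n/(4\pi)}$, $\theta\in\mathcal B_0$ and $v,w$ are orthonormal, then*

$$\langle v,DF(\theta)v\rangle+\langle w,DF(\theta)w\rangle\le\sqrt{n/\pi}+C_0n^{4/9}.$$

When the right side is less than $2\tau$, small NPG steps contract areas. The next lemma turns this into the summability that a potential function would otherwise provide.

**Lemma 3.8.** *Let $f$ be a smooth vector field on a Euclidean space, and let $\mathcal C$ be compact and convex. Suppose that:*

- *$L\ge1$ bounds the diameter of $\mathcal C$ and the norms of $f$, $Df$ and $D^2f$ on $\mathcal C$;*
- *$\langle v,Df\,v\rangle+\langle w,Df\,w\rangle\le-c<0$ on $\mathcal C$ for all orthonormal $v,w$;*
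- *$G=\mathrm{id}+hf$ preserves $\mathcal C$ for all $h\in(0,1]$.*

*Then there is $h_0(L,c)>0$ such that, for $h\le h_0$, every orbit of $G$ in $\mathcal C$ satisfies*

$$h\sum_{k\ge0}|f(x_k)|^2\le4L^2+24L^5/c.$$

*Also, $f$ does not vanish identically on any smooth embedded circle in $\mathcal C$.*

**Theorem 3.9.** *(i) If $\tau\ge\sqrt{n/(4\pi)}+C_0n^{4/9}$, every static $n$-agent game has finitely many QREs. Smooth Q-learning, and NPG with $h\le h_0(n,\tau)$, converge to a QRE from every $\theta^0$. From the uniform policy,*

$$\frac1K\sum_{k=0}^{K-1}\text{QRE-gap}(\pi^k)\le\frac{C(n,\tau)}{hK}.$$

*(ii) Fix $\epsilon\in(0,1)$. For all sufficiently large $n$ and all $\tau\le(1-\epsilon)\sqrt{n/(4\pi)}$, some static game with at most two actions per agent has a unique QRE that learning almost never reaches. Specifically, smooth Q-learning, and NPG with any fixed $h\in(0,1/2]$, fail to converge from almost every $\theta^0$.*

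At somewhat lower temperatures, changing the algorithm does not help.

**Proposition 3.10.** *There is an absolute constant $c>0$ with the following property. Let $1\le\tau\le c\sqrt n$. Any randomized algorithm that finds, with probability at least $2/3$, a policy with QRE-gap at most $c/\tau$ in every two-action static game needs $2^{\Omega(n/\tau^2)}$ queries to the rewards at pure profiles.*

In particular, the query complexity is superpolynomial when $1\le\tau=o(\sqrt{n/\log n})$.

## 4 Extremal Examples

### 4.1 Threshold Coordination Games

We prove the last claim of Theorem 3.3. Give every agent $N_1$ actions labeled 1 and $N_0$ actions labeled 0. An agent's target label is 1 if at least $\ell=\lfloor n/2\rfloor$ other agents choose label 1, and is 0 otherwise. Its reward is the indicator that it chooses its target label.

Consider symmetric policies that choose label 1 with probability $p$ and are uniform within each label. Such a policy is a QRE exactly when

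$$D(p):=\log\frac p{1-p}-\frac{2\Pr[\mathrm{Bin}(n-1,p)\ge\ell]-1}{\tau}=\log\frac{N_1}{N_0}.$$

At $p=\ell/n$, identity (4) in Appendix A gives $p(1-p)D'(p)=1-\tau_n/\tau<0$. Also, $D(0+)=-\infty$ and $D(1-)=+\infty$. Every value sufficiently close to $D(\ell/n)$ is therefore attained at least three times, and we choose $\log(N_1/N_0)$ to be such a value. For even $n$ we have $D(1/2)=0$, so two actions suffice. ∎

### 4.2 A Rotating Majority Game

We prove Theorem 3.9(ii). Let $m=\lfloor n/2\rfloor$, and fix $\beta>1$ with $1/\beta>1-\epsilon$. It suffices to treat $\tau=\sqrt{m/(2\pi)}/\beta$, since lower temperatures are handled by scaling the rewards down.

Form two groups of $m$ agents with actions $\pm1$. A remaining agent, if any, has a single action. Let $S^{(i)}\in\mathbb R^2$ contain the two group sums of actions, omitting $a_i$ and divided by $\sqrt m$. Let $R$ be the rotation by an angle $\varphi$ chosen below. Agent $i$ in group $g$ receives

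$$r_i=\tfrac12\big(1+a_i\operatorname{sgn}(RS^{(i)})_g\big),\qquad\operatorname{sgn}0=0.$$

In the coordinates $\theta_i(a)=ay_i/\sqrt m$, the field $f$ has components

$$-y_i+\beta\sqrt{\pi/2}\;\mathbb E\operatorname{sgn}(RS^{(i)})_g.$$

**Reduction to a Plane.** Take $i,j$ in the same group. Their expected signs have the form $c+c'\tanh(y_j/\sqrt m)$ and $c+c'\tanh(y_i/\sqrt m)$, with $|c'|\le1$. For large $m$, every zero of $f$ therefore has $y_i=y_j$. So all QREs lie in the invariant plane of vectors that are constant on each group, within the disc $y_1^2+y_2^2\le\pi\beta^2$. At the origin, within-group differences are eigenvectors of $Df$, with eigenvalues $-1+O(m^{-1/2})$.

On this plane, an expectation $\mathbb E_y\chi(S)$ equals $\mathbb E_0[\chi(S)e^{y\cdot S}]/\mathbb E_0e^{y\cdot S}$. Under $\mathbb E_0$, the vector $S$ is uniformly subgaussian and converges in law to a standard Gaussian. Our functions $\chi$ are bounded and almost everywhere continuous. Thus these expectations and their first derivatives converge pointwise, and their second derivatives are locally uniformly bounded. The planar field consequently converges in $C^1$ on compact sets to

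$$f_\infty(y)=-y+\beta\psi(Ry),\qquad\psi(z)=\int_0^ze^{-t^2/2}dt\ \text{ applied coordinatewise}.$$

**Uniqueness and Instability.** On the disc, $\psi(Ry)=\Lambda Ry$ for a diagonal matrix $\Lambda$ with entries in $[\lambda_0,1]$, where $\lambda_0>0$ depends only on $\beta$. With $a=\beta\cos\varphi$,

$$\det(I-\beta\Lambda R)=(1-a\lambda_1)(1-a\lambda_2)+(\beta^2-a^2)\lambda_1\lambda_2.$$

This is positive on $[\lambda_0,1]^2$ when $a=1$, and hence also for some $a\in(1,\beta)$. Fix that angle. The origin is then the only zero of $f_\infty$ in the disc, and both of its eigenvalues have real part $a-1>0$. The finite game has a zero at the origin by symmetry. By $C^1$ convergence, this zero is unique and unstable for large $m$.

For $h\le1/2$, the matrix $DG(0)$ is invertible and has an eigenvalue of modulus greater than one. By the center-stable manifold theorem [22, Theorem III.7], the points whose forward orbits stay near the origin lie in a submanifold of positive codimension. The analytic function $\det DG$ vanishes only on a null set, so preimages of null sets under $G$ are null. As in [23], the set of orbits converging to the origin is therefore null. The same argument applies to the time-one map of the flow. Finally, the logits stay bounded, so any limit of the policies would be the unique QRE. ∎

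## 5 Conclusion and Discussion

The temperature needed to stabilize independent learning grows as the square root of the number of agents. For static games we found the exact threshold for uniqueness and the asymptotically exact threshold for convergence with small steps. For Markov games we found the optimal order in both $n$ and $1-\gamma$.

Several questions remain. The constant in Theorem 3.6 is not sharp, and that theorem does not cover arbitrary initial policies. Theorem 3.9 does not give the exact convergence threshold for fixed $n$. All our convergence results assume exact policy evaluation.

## A Proofs for Static Games in Section 3.1

**Proof of Lemma 3.1.** Shift each variable into $[0,1]$. Replacing it by a Bernoulli variable with the same mean cannot decrease the expectation of a convex function of the sum. Among sums of independent Bernoulli variables with a given total mean, the binomial maximizes every such expectation [19, Theorem 3]. It remains to bound $\mathbb E|B-\mathbb EB|$ for $B\sim\mathrm{Bin}(n-1,p)$.

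Differentiating the binomial tail gives de Moivre's identity [20]: for $1\le j\le n-1$,

$$\mathbb E[(B-\mathbb EB)\mathbf 1\{B\ge j\}]=p(1-p)\frac d{dp}\Pr[B\ge j]=j\binom{n-1}jp^j(1-p)^{n-j}.\tag{4}$$

The mean absolute deviation is twice the maximum of (4) over $j$. For fixed $j$, the best $p$ is $j/n$. There (4) equals $(n-1)!\,n^{-n}g(j)g(n-j)$, where $g(j)=j^j/(j-1)!$. The ratio $g(j+1)/g(j)=(1+1/j)^{j+1}$ is decreasing, so the product is largest at $j=\ell$. ∎

**Proof of Lemma 3.2.** Put $v=\theta'-\theta$. Fix an agent $i$ and two of its actions $a,b$. Let $D(t)=\bar r_i(a)-\bar r_i(b)$, evaluated at logits $\theta+tv$. Under that policy, set $X_j=v_j(a_j)-\mathbb E_{\pi_j}v_j$. Then

$$D'(t)=\mathbb E\Big[\big(r_i(a,a_{-i})-r_i(b,a_{-i})\big)\sum_{j\ne i}X_j\Big].$$

Lemma 3.1 gives $|D'(t)|\le\tau_n\|v\|$. If $|D(1)-D(0)|=\tau_n\|v\|$, then $D'$ is a nonzero constant on $[0,1]$, and hence on $\mathbb R$ by analyticity. This contradicts $|D|\le1$. Maximizing over the finitely many triples $(i,a,b)$ completes the proof. ∎

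## B Proofs for Markov Games in Section 3.2

Stop the game after each stage with probability $1-\gamma$, and let $T$ be the index of the last stage. Expected discounted sums become expected sums over $t\le T$.

**Proof of Lemma 3.4.** By the chain rule and additivity over agents, the KL divergence of the stopped trajectory law under $\pi$ from that under $\mu$ is at most $[J]_\pi$, from any initial state.

Let $c\ne0$ and $X=\sum_{t\le T}c(s^t)$. Lemma D.1 gives $\mathbb E_s^\mu\exp(X/(2[c]_\mu))\le2$. The entropy inequality $\mathbb E_PY\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^Y$ now yields

$$[c]_\pi\le2[c]_\mu\big([J]_\pi+\log2\big).\tag{5}$$

Taking $c=J$ shows that $[J]_\pi\le(\log2)/4$. Hence $[c]_\pi\le2[c]_\mu$. Exchanging the policies in (5) gives $[c]_\mu\le2(0.1+\log2)[c]_\pi\le2[c]_\pi$. ∎

**Proof of Lemma 3.5.** Let $J$ be the divergence of Lemma 3.4 between $\pi$ and $u$. Under the oscillation constraint of $\mathcal B$, the ratios $\pi_i/u_i$ lie in $[1/2,2]$. Variances under $\pi_i$ and $u_i$ then agree within a factor two, and (2) gives

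$$\kappa_i\le\operatorname{Var}_{u_i}\theta_i,\qquad J\le2\sum_i\operatorname{Var}_{u_i}\theta_i.\tag{6}$$

For $\theta\in\mathcal B$, it follows that $[J]_u\le32nH^2/\tau^2\le1/10$. By Lemma 3.4, every table $v$ satisfies

$$\tfrac14[\operatorname{Var}_{u_i}v_i]_u\le[\operatorname{Var}_{\pi_i}v_i]_\pi\le4[\operatorname{Var}_{u_i}v_i]_u.\tag{7}$$

*Step 1: a variance bound.* Consider any policy with $[\tau\kappa_i]_\pi\le H$. Then $|V_i^\pi|\le H$ and $|Q_i^\pi|\le H$. The total regularized reward is a difference of two nonnegative sums, each with second moment at most $2H^2$ by Lemma D.1. Its own second moment is therefore at most $4H^2$. With $w_i(s)=\operatorname{Var}_{\boldsymbol a\sim\pi}Q_i^\pi(s,\boldsymbol a)$, Lemma D.2 gives

$$[\operatorname{Var}_{\pi_i}\bar Q_i^\pi]_\pi\le[w_i]_\pi\le4H^2.\tag{8}$$

*Step 2: invariance.* For $\theta\in\mathcal B$, (6) and Lemma 3.4 give $[\tau\kappa_i]_\pi\le32H^2/\tau\le H$. By Step 1 and (7), $F(\theta)$ has oscillations at most $2H$, and $N(F(\theta))\le4H$. Thus $F(\theta)/\tau\in\mathcal B$.

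*Step 3: equilibria.* At a QRE we have $V_i^\pi\ge0$, since agent $i$ could play uniformly. Hence $[\tau\kappa_i]_\pi\le H$, and Step 1 applies. The logits $\theta=F(\theta)/\tau$ satisfy the oscillation constraint, and $[\operatorname{Var}_{u_i}\theta_i]_\pi\le8H^2/\tau^2$. By (6), $[J]_\pi\le1/10$. Lemma 3.4, with the two policies exchanged, gives $N(\theta)\le4H/\tau$.

*Step 4: the Lipschitz bound.* Fix $\theta\in\mathcal B$ and a direction $v$ with $N(v)\le1$. A dot denotes the derivative in this direction. Put $X_j=v_j(s,a_j)-\mathbb E_{\pi_j}v_j(s,\cdot)$ and $\sigma^2(s)=\sum_j\mathbb EX_j^2$. By independence, $\sigma^2(s)$ is the variance of $\sum_jX_j$. By (7), $[\sigma^2]_\pi\le4n$.

Differentiating $V_i^\pi=\mathbb E_\pi Q_i^\pi-\tau\kappa_i$ shows that $\dot V_i$ is the unregularized value function of the state reward

$$b(s)=\mathbb E\Big[Q_i^\pi\sum_jX_j\Big]-\tau\operatorname{Cov}_{\pi_i}(\theta_i,v_i).$$

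Apply Cauchy–Schwarz at each state and then along the trajectory. By (7), (8) and $n\ge2$,

$$[\,|b|\,]_\pi\le\sqrt{4H^2\cdot4n}+\tau\cdot\frac{8H}\tau\cdot2\le16\sqrt nH.$$

The derivative of $\bar Q_i^\pi(s,a_i)$ is $A+B$, where

$$A=\mathbb E\Big[Q_i^\pi\sum_{j\ne i}X_j\ \Big|\ s,a_i\Big],\qquad B=\gamma\,\mathbb E[\dot V_i(s')\mid s,a_i].$$

Since $|A|\le H\sigma(s)$, we have $[\operatorname{Var}_{\pi_i}A]_\pi\le4nH^2$. Lemmas D.1 and D.2, applied to $b$, give $[\operatorname{Var}_{\pi_i}B]_\pi\le2[\,|b|\,]_\pi^2\le512nH^2$. By (7),

$$N(DF(\theta)v)\le2(2+\sqrt{512})\sqrt nH\le50\sqrt nH.$$

Integrating along a segment in $\mathcal B$ finishes the proof. ∎

**Proof of Theorem 3.6.** By Lemma 3.5, $G$ is a contraction of $\mathcal B$ with factor $1-h/2$. The set $\mathcal B$ contains the origin and all QREs, which gives existence, uniqueness and convergence. Moreover, $N(f(\theta^k))\le(1-h/2)^k\,4H/\tau$. By (2), the KL divergence in (1) is at most $N(f(\theta^k))^2$. This proves the rate.

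For the converse, take the game of Section 4.1 for temperature $(1-\gamma)\tau$ and play it at an initial state. After joint action $\boldsymbol a$, move to an absorbing state that pays $r_i(\boldsymbol a)$ forever, whatever the later actions. Equilibrium play is uniform at the absorbing states, so $\bar Q_i=H\bar r_i$ at the initial state. Each of the three static QREs thus gives a QRE of the Markov game. ∎

## C Proofs for Lower Temperatures in Section 3.3

On $\mathcal B_0$, the ratios $\pi_i/u_i$ lie in $[\rho^{-1},\rho]$, where $\rho=e^{2/\tau}$. For $|v|=1$, put $X_j=v_j(a_j)-\mathbb E_{\pi_j}v_j$ and $Z=\sum_{j\ne i}X_j$, so that $\mathbb EZ^2\le\rho$. The first two derivatives of $\bar r_i(a_i)$ along $v$ are $\mathbb E[r_iZ\mid a_i]$ and $\mathbb E[(r_i-\bar r_i)Z^2\mid a_i]$. Consequently,

$$|F|\le\sqrt n/2,\qquad|DF\,v|\le\sqrt{\rho n}/2,\qquad|D^2F(v,v)|\le\rho\sqrt n.\tag{9}$$

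**Proof of Lemma 3.7.** Here $\rho=1+O(n^{-1/2})$. The bilinear form $\sum_i\operatorname{Cov}_{\pi_i}$ differs from $\langle\cdot,\cdot\rangle$ by at most $\rho-1$ in operator norm. By (9), substituting it changes the left side of the lemma by $O(1)$.

Let $W_i$ be the vector $(v_i(a_i),w_i(a_i))$, centered under $\pi_i$. These vectors are independent, and $\sum_i\mathbb EW_iW_i^\top\preceq\rho I$. After the substitution, the left side equals

$$\sum_i\mathbb E\Big[r_i(\boldsymbol a)\,W_i\cdot\sum_{j\ne i}W_j\Big]\le\frac12\sum_i\mathbb E\Big|W_i\cdot\sum_{j\ne i}W_j\Big|.$$

The inequality holds because each scalar product has mean zero and $|r_i-1/2|\le1/2$. Now apply Lemma D.3 to the vectors $W_i/\sqrt\rho$. ∎

**Proof of Lemma 3.8.** For orthonormal $v,w$, the Gram determinant of $DG\,v$ and $DG\,w$ is at most $1-2ch+O(h^2L^2)$. Choose $h_0$ so that, for $h\le h_0$, the map $DG$ multiplies areas by at most $1-ch/2$, and also $hL\le1$ and $h^2\le c/(8L^3)$.

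For a finite sum $\Gamma$ of closed piecewise smooth curves in $\mathcal C$, let $A(\Gamma)$ be the supremum of $\oint_\Gamma\omega$ over smooth one-forms satisfying $|d\omega(v,w)|\le|v\wedge w|$ on $\mathcal C$. This quantity has three properties.

- It is subadditive, and it is finite by Stokes' theorem and convexity.
- Pulling back forms gives $A(G\Gamma)\le(1-ch/2)A(\Gamma)$.
- Suppose two curves $[0,1]\to\mathcal C$ have speeds at most $l$ and pointwise distance at most $d$. The boundary of the ruled surface between them then has $A\le dl$, by Stokes' theorem.

Let $\Gamma$ be the closed polygon with vertices $x_0,\dots,x_m$, and let $\Gamma'$ be the one with vertices $x_1,\dots,x_{m+1}$. Put $E=h\sum_{k<m}|f(x_k)|^2$.

The difference $\Gamma-\Gamma'$ bounds the ruled surface between the two closing edges, so $A(\Gamma-\Gamma')\le hL^2$. Next, the image under $G$ of an edge of length $l$ has speed at most $2l$ and stays within $hLl^2/8$ of its chord. These chords form $\Gamma'$. The cubes of the edge lengths of $\Gamma$ sum to at most $h^2LE+L^3$. Therefore

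$$A(\Gamma)\le(1-ch/2)A(\Gamma)+hL^2+\frac{hL}4(h^2LE+L^3),$$

which gives $A(\Gamma)\le(3L^4+h^2L^2E)/c$.

Now take $\omega=\langle f(x),dx\rangle$, for which $|d\omega(v,w)|\le2L|v\wedge w|$. Its integral over $[x_k,x_{k+1}]$ is at least $h|f(x_k)|^2/2$, and its integral over the closing edge is at least $-L^2$. Hence

$$E/2-L^2\le2LA(\Gamma)\le6L^5/c+E/4.$$

Letting $m\to\infty$ proves the bound.

Finally, a circle $\Gamma$ of zeros would satisfy $G\Gamma=\Gamma$, and hence $A(\Gamma)=0$. Every one-form would then integrate to zero on it. This fails for a suitable form supported near one point of the circle. ∎

**Proof of Theorem 3.9(i).** The set $\mathcal B_0$ is invariant. Every orbit enters it, since $\|\theta^k\|\le(1-h)^k\|\theta^0\|+1/\tau$, and the same holds for the flow. By (9) and Lemma 3.7, Lemma 3.8 applies with $L$ and $c$ depending only on $n$ and $\tau$. On $\mathcal B_0$, (1) and (2) give $\text{QRE-gap}\le\tau\rho|f|^2/2$. This proves the rate.

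All zeros of $f$ lie in $\mathcal B_0$, where the trace condition implies $\dim\ker Df\le1$. By the analytic implicit function theorem, the zeros near any given zero lie on an analytic arc. On that arc, either the given zero is isolated or $f$ vanishes identically. The non-isolated zeros thus form a compact one-dimensional manifold without boundary. It contains no circle by Lemma 3.8, so it is empty. Hence there are finitely many QREs.

Since $f(\theta^k)\to0$, every accumulation point is a QRE. The steps also tend to zero, so the set of accumulation points is connected and is therefore a single point.

For the flow, let $h\to0$ in Lemma 3.8 on bounded time intervals to obtain $\int_0^\infty|f(\theta(t))|^2dt<\infty$. Uniform continuity gives $f(\theta(t))\to0$, and the same conclusion follows. ∎

**Proof of Proposition 3.10.** Rubinstein [21] proved that, for an absolute constant $\epsilon_0\in(0,1)$, finding an $\epsilon_0$-approximate Nash equilibrium of a $k$-player two-action game takes $2^{\Omega(k)}$ payoff queries, even with randomization.

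Let $m$ be the least odd integer above $128\tau^2\epsilon_0^{-2}\log(1/\epsilon_0)$, and let $k=\lfloor n/m\rfloor$. Given a $k$-player game with actions $\pm1$, replace each player by a block of $m$ agents. An agent in block $j$ receives player $j$'s payoff, evaluated at the agent's own action and the majorities of the other blocks. Leftover agents receive zero. One query to the original game answers one query to the new game.

Take $c\le\epsilon_0^2/128$ and a policy with QRE-gap at most $c/\tau$. The block majorities are independent, so they define a mixed profile of the original game. Let $\Delta_j$ be player $j$'s advantage for action $+1$ in this profile.

Suppose $\Delta_j>\epsilon_0$. The logit response in block $j$ has mean $\tanh(\Delta_j/(2\tau))\ge\epsilon_0/(4\tau)$. In static games (1) is an equality, so Pinsker's inequality shows that every agent in the block has mean at least $\epsilon_0/(8\tau)$. By Hoeffding's inequality, the majority is $-1$ with probability at most $\exp(-m\epsilon_0^2/(128\tau^2))\le\epsilon_0$. Player $j$ therefore gains at most $\epsilon_0$ by deviating.

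The case $\Delta_j<-\epsilon_0$ is symmetric, and the case $|\Delta_j|\le\epsilon_0$ is immediate. Thus the profile is an $\epsilon_0$-approximate Nash equilibrium. For small enough $c$, we have $k=\Omega(n/\tau^2)$. ∎

## D Supporting Lemmas

The first two lemmas are standard. They are Khasminskii's moment bound and the law of total variance.

**Lemma D.1.** *For $c\ge0$ and every integer $p\ge1$, $\ \mathbb E_s^\pi\big(\sum_{t\le T}c(s^t)\big)^p\le p!\,[c]_\pi^p$.*

*Proof.* The power is at most $p!\sum_{t_1\le\dots\le t_p\le T}\prod_jc(s^{t_j})$. Sum out $t_p,\dots,t_1$ in turn, using the Markov property. ∎

**Lemma D.2.** *Let $U(s)$ and $U(s,\boldsymbol a)$ be the unregularized value and action-value functions of a real reward $g$ under $\pi$. Then*

$$[\operatorname{Var}_{\boldsymbol a\sim\pi}U(\cdot,\boldsymbol a)]_\pi\le\max_s\mathbb E_s^\pi\Big(\sum_{t\le T}g(s^t,\boldsymbol a^t)\Big)^2.$$

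*Proof.* Consider the Doob martingale of the total reward. Its increment when $\boldsymbol a^t$ is revealed is $\mathbf 1\{t\le T\}(U(s^t,\boldsymbol a^t)-U(s^t))$. The claim follows from orthogonality of martingale increments. ∎

**Lemma D.3.** *Let $W_1,\dots,W_n$ be independent centered vectors in $\mathbb R^2$ with $\sum_i\mathbb EW_iW_i^\top\preceq I$. Then*

$$\sum_i\mathbb E\Big|W_i\cdot\sum_{j\ne i}W_j\Big|\le2\sqrt{n/\pi}+O(n^{4/9}),$$

*with an absolute implied constant.*

*Proof.* Let $Y=\sum_jW_j$, and for a fixed vector $w$ let $M(w)=\mathbb E|w\cdot Y|\le|w|$. By Jensen's inequality and independence, the left side is at most $\sum_i\mathbb EM(W_i)$.

*Truncation.* Put $e_i=\mathbb E|W_i|^2$, so that $\sum_ie_i\le2$, and fix $\delta\in(0,1)$. Define $L_i=W_i\mathbf 1\{|W_i|\le\delta\}$ if $e_i\le\delta^4$, and $L_i=0$ otherwise. Let $R_i=W_i-L_i$. In the first case $\mathbb E|R_i|\le e_i/\delta$, and in the second $\mathbb E|R_i|\le\sqrt{e_i}\le e_i/\delta^2$. Hence $\sum_i\mathbb EM(R_i)\le2/\delta^2$.

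Let $\Sigma=\sum_i\mathbb EL_iL_i^\top$. We claim that for every unit vector $e$, with $\alpha^2=e^\top\Sigma e$,

$$\alpha M(e)\le\sqrt{2/\pi}+O(\delta^{1/4}).\tag{10}$$

*Proof of (10).* Assume $\alpha>0$. Write $x_i=e\cdot L_i$, $z_i=e\cdot R_i$ and $g(x)=\exp(\mathrm itx)-1-\mathrm itx$. Since $x_iz_i=0$ and $x_i+z_i$ is centered, the characteristic function of $e\cdot W_i$ is $1+\mathbb Eg(x_i)+\mathbb Eg(z_i)$. When $e_i\le\delta^4$, Taylor's theorem and $|g'(x)|\le t^2|x|$ give

$$\big|\mathbb Eg(x_i)+\tfrac12t^2\mathbb Ex_i^2\big|\le|t|^3\delta e_i/6,$$

$$\big|\mathbb Eg(z_i)-\mathbb Eg(z_i-\mathbb Ez_i)\big|\le2t^2(\mathbb E|z_i|)^2\le2t^2\delta^2e_i.$$

We compare this characteristic function with $\exp(-t^2\mathbb Ex_i^2/2)\,\big(1+\mathbb Eg(z_i-\mathbb Ez_i)\big)$. Expanding the product adds errors of order $t^4e_i^2$, so the two differ by $O(\delta e_i(t^2+t^4))$. When $e_i>\delta^4$ they are equal.

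Let $Z=\sum_i(z_i-\mathbb Ez_i)$, and let $\xi$ be an independent standard Gaussian. Multiplying over $i$, the characteristic functions of $e\cdot Y$ and $\alpha\xi+Z$ differ by $O(\delta(t^2+t^4))$. Now use

$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos tX}{t^2}\,dt,$$

and split the integral at $t=\delta^{-1/4}$. This gives $M(e)\le\mathbb E|\alpha\xi+Z|+O(\delta^{1/4})$.

The even function $z\mapsto\mathbb E|\alpha\xi+z|$ has second derivative at most $\sqrt{2/\pi}/\alpha$, and $\mathbb EZ^2\le1-\alpha^2$. Therefore

$$\alpha\,\mathbb E|\alpha\xi+Z|\le\sqrt{2/\pi}\,\Big(\alpha^2+\frac{1-\alpha^2}2\Big)\le\sqrt{2/\pi},$$

which proves (10).

*Conclusion.* Almost surely, $L_i$ lies in the range of $\Sigma$. On that range, $|w|^4\le(w^\top\Sigma w)(w^\top\Sigma^+w)$, where $\Sigma^+$ is the pseudoinverse. So (10) yields

$$M(L_i)\le\big(\sqrt{2/\pi}+O(\delta^{1/4})\big)\sqrt{L_i^\top\Sigma^+L_i}.$$

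Since $\sum_i\mathbb EL_i^\top\Sigma^+L_i=\operatorname{rank}\Sigma\le2$, Cauchy–Schwarz gives

$$\sum_i\mathbb EM(W_i)\le\big(\sqrt{2/\pi}+O(\delta^{1/4})\big)\sqrt{2n}+2/\delta^2.$$

Taking $\delta=n^{-2/9}$ completes the proof. ∎
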